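# Optimal Scale Estimation in Additive Noise under Convex Constraints on a Noise-Dependent Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax rates for estimating $\sigma\in[1,2]$ from one observation of $X=Y+\sigma Z$, when the signal $Y$ may depend on the noise $Z$ in any way. If $Z$ is centred Gaussian with known nonsingular covariance and $Y$ lies in an arbitrary closed convex set, the rate is $\min\{1,1/m\}$ up to universal constants, where $m$ is the mean of an explicit seminorm of $Z$. We also treat noise of which only the marginal law is known, assuming regular light or heavy tails and a variance bound on exceedance counts. There we find the rate for the unit ball of every symmetric norm, allowing gross errors, and show that weighted order statistics attain it. As applications, we obtain the optimal rates for fractional Brownian motion and for two-sided strictly $\alpha$-stable processes, $1\le\alpha<2$, under signals of $p$-variation at most one, for every $p\ge1$. The scale remains estimable at the critical exponents $p=1/H$ and $p=\alpha$, with rates $(\log\log n)^{-1/2}$ and $(\log n)^{-1/\alpha}$.

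## 1. Introduction

Thresholding rules, jump tests and confidence statements usually begin with an estimate of the noise level. In the basic model one observes
$$
X=Y+\sigma Z\in\mathbb R^n, \tag{1.1}
$$
where $Z$ is the noise, $Y$ is an unknown signal belonging to a prescribed class, and $\sigma>0$ is the parameter of interest. We ask how accurately $\sigma$ can be estimated, and by which procedure, when nothing is assumed about the dependence between $Y$ and $Z$.

### Signals that depend on the noise

Such dependence is common. The drift of a stochastic differential equation, for instance, is a functional of the driving noise. González Cázares and Jaramillo Gil [7] studied (1.1) in this generality. They compare the sorted observations with a quantile profile, and bound the error by $n^{-1/p}\|Y\|_p$ plus a fluctuation term. For fractional Brownian or stable noise with self-similarity index $H$, they deduce the rate $n^{-\min\{1/p-H,1/2\}}$ when the signal has finite $p$-variation along uniform partitions and $1\le p<1/H$.

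Their results are upper bounds, and their simulations lead them to conjecture that the estimators do better than these bounds predict. This leaves open whether the rates are optimal, how the weights should be chosen, whether $Hp<1$ is necessary, and what replaces $n^{-1/p}\|Y\|_p$ for other signal classes.

### Earlier optimality results

For deterministic sparse signals, minimax rates for the noise level were obtained by Comminges, Collier, Ndaoud and Tsybakov [4]. Jacod and Reiss [8] found the optimal rate for the volatility of a Lévy process with jumps. In those models the signal is independent of the noise. For Gaussian means, general theories over convex classes exist for linear functionals [5] and for the whole mean vector [12].

Perturbations chosen after seeing the noise appear in estimation under Wasserstein contamination [3, 11], and García Trillos, Jaffe and Sen [6] study the infinitesimal sensitivity of estimators to additive perturbations. They also appear in adversarial classification. Bhagoji, Cullina and Mittal [1] solve the testing problem for two Gaussian laws with the same covariance under norm-bounded perturbations, and Pydi and Jog [15] treat unequal variances in dimension one. Our lower bounds use the same principle as these two papers: move one law by an admissible perturbation, and compare the result with the other law in total variation.

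### Main contribution

Theorem 2.2 gives the minimax rate for every closed convex signal class and every known nondegenerate centred Gaussian noise law. If the class $K$ is symmetric about the origin and $B$ is the covariance ellipsoid of $Z$, the rate is
$$
\min\Big\{1,\ \frac1{\mathbb E\|Z\|_{K+B}}\Big\},
$$
where $\|\cdot\|_{K+B}$ is the gauge of the Minkowski sum $K+B$. The constants do not depend on the dimension, the class or the covariance. The theorem extends to centred noise satisfying a Poincaré inequality and a Hessian bound on its log-density, with a constant depending on these conditions. The main step is the lower bound, which transports the noise along a vector field built from the projection onto a dilate of $K$.

Theorem 3.1 keeps the feature of [7] that only the marginal law of the noise is known. Under tail regularity and a variance bound on exceedance counts, it gives the minimax rate for the unit ball of every symmetric norm, with or without gross errors. The weighted least-squares estimator of [7], applied to absolute values, attains this rate when its weights are chosen by duality.

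For Gaussian processes and closed symmetric convex classes of paths, we deduce a necessary and sufficient condition for uniformly consistent estimation. For fractional Brownian and two-sided stable noise, the rates of [7] turn out to be minimax optimal when $Hp<1$, and estimation is still possible when $Hp=1$.

### Organization of the paper

Section 2 treats known noise laws and general convex classes. Section 3 treats unknown dependence and symmetric norms. Section 4 contains the applications to high-frequency observations, and Section 5 concludes. The proof of Theorem 3.1 is in Appendix A.

## 2. Gauge estimators

We write $|\cdot|$ for the Euclidean norm, and $a\asymp b$ when $a/b$ lies between two positive constants. The constants $c,C$ may change from line to line.

### 2.1. The minimax radius

Let $\mathcal S\subset\mathbb R^n$ be a nonempty Borel set and let $\mathcal P$ be a family of laws on $\mathbb R^n$.

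**Definition 2.1.** The minimax radius $\mathfrak R(\mathcal S,\mathcal P)$ is the infimum of the $r>0$ for which some Borel function $\hat\sigma$ satisfies
$$
\mathbb P\big[\,|\hat\sigma(Y+\sigma Z)-\sigma|>r\,\big]\le\tfrac15
$$
for every $\sigma\in[1,2]$ and every random pair $(Y,Z)$ such that $Y\in\mathcal S$ almost surely and the law of $Z$ belongs to $\mathcal P$. When $\mathcal P$ consists of one law, we write $\mathfrak R(\mathcal S)$.

Any range $[s,2s]$ for $\sigma$ reduces to this one by rescaling. The constant estimator $3/2$ shows that $\mathfrak R\le1/2$.

### 2.2. Two ways of hiding a change of scale

Passing from $\sigma=1$ to $\sigma=1+\delta$ adds $\delta Z$ to the observation. If $\delta Z$ belongs to the signal class $K$, the signal can imitate the change. If $\delta Z$ belongs to the covariance ellipsoid $B$, then $\delta$ is at most of order $n^{-1/2}$ and the change is lost in the fluctuations. One may therefore expect the change to be undetectable whenever $\delta Z\in K+B$.

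The difficulty is that the component in $B$ is a function of the noise. A noise-dependent shift can be easy to detect however small it is: rounding one coordinate makes the law singular. The decomposition must therefore be chosen smoothly, with estimates that do not deteriorate with the dimension.

### 2.3. The estimator and its optimality

**Condition $(\mathbf G_\kappa)$.** The vector $Z$ is centred and has density $e^{-V}$ with $V\in C^2(\mathbb R^n)$. For some $\kappa\ge1$ and some positive definite matrix $\Gamma$:

- $\operatorname{Var}[F(Z)]\le\mathbb E\langle\Gamma\nabla F(Z),\nabla F(Z)\rangle$ for every Lipschitz function $F$;
- $-\kappa\Gamma^{-1}\preceq\nabla^2V\preceq\kappa\Gamma^{-1}$ everywhere.

The law $N(0,\Gamma)$ satisfies $(\mathbf G_1)$. The condition is preserved, with the same $\kappa$, by products and invertible linear maps. It therefore also covers invertible linear filters of i.i.d. logistic variables, for example.

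Let $\mathcal S$ be closed and convex. After translating the data, we may assume $0\in\mathcal S$. Set
$$
K=\tfrac12\,\overline{\mathcal S-\mathcal S},\qquad B=\{\Gamma^{1/2}x:|x|\le1\},
$$
so that $K=\mathcal S$ when $\mathcal S=-\mathcal S$. Define
$$
\|x\|_{K+B}=\inf\{t>0:x\in t(K+B)\},\qquad m=\mathbb E\|Z\|_{K+B}.
$$
When $m>0$, the *gauge estimator* is
$$
\Sigma=\|X\|_{K+B}/m .
$$
Its numerator is the value of a convex program, and its denominator does not depend on the data.

**Theorem 2.2.** *Suppose that $Z$ satisfies $(\mathbf G_\kappa)$. For every closed convex set $\mathcal S\subset\mathbb R^n$ containing $0$,*
$$
\frac1{36\sqrt\kappa}\min\Big\{1,\frac1m\Big\}\le\mathfrak R(\mathcal S)\le7\min\Big\{1,\frac1m\Big\}.
$$
*Moreover, if $m>0$, there is a random variable $\xi$, depending only on $Z$, with $\mathbb E\xi^2\le1$ and such that, for all $\sigma>0$ and all $Y\in\mathbb R^n$,*
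$$
|\Sigma-\sigma|\le\frac{\|Y\|_{K+B}+\sigma|\xi|}{m}. \tag{2.1}
$$

By (2.1), a signal in $RK$ costs at most a factor of order $1+R$. Thus the estimator can be used without knowing the radius of the class.

The lower bound requires two lemmas. The first is Le Cam's two-point argument in coupling form.

**Lemma 2.3.** *Let $0<\delta\le1/2$. Suppose that $Z,\widetilde Z$ have laws in $\mathcal P$, that $Y_0,Y_1$ take values in $\mathcal S$, and that $e^\delta Z-\widetilde Z=Y_0-Y_1$ with probability at least $1/2$. Then*
$$
\mathfrak R(\mathcal S,\mathcal P)\ge(e^\delta-1)/2\ge\delta/2 .
$$
*If $0\in\mathcal S$, it suffices that $e^\delta Z-\widetilde Z\in\mathcal S$ with probability at least $1/2$.*

*Proof.* The observations $Y_0+\widetilde Z$ and $Y_1+e^\delta Z$ have scales $1$ and $e^\delta\le2$, and they coincide with probability at least $1/2$. An estimator as in Definition 2.1 is then within $r$ of both scales with probability at least $1/10$. Hence $2r\ge e^\delta-1$. For the last assertion take $Y_1=0$, and let $Y_0$ equal $e^\delta Z-\widetilde Z$ when this vector is in $\mathcal S$, and zero otherwise. ∎

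The second lemma combines the usual $L^1$ estimate for the continuity equation with a comparison between a flow and a dilation.

**Lemma 2.4.** *Let $Z$ have a positive $C^1$ density $f$ on $\mathbb R^d$. Let $v$ be a Lipschitz $C^2$ vector field with flow $(\phi_s)$, and set*
$$
I(v)=\mathbb E\big|\operatorname{div}v(Z)+\langle v(Z),\nabla\log f(Z)\rangle\big| .
$$
*For every $\delta>0$ there is a vector $\widetilde Z$ with the law of $Z$ such that $\mathbb P[\widetilde Z\ne\phi_\delta(Z)]\le\delta I(v)/2$. Furthermore,*
$$
e^\delta x-\phi_\delta(x)=\int_0^\delta e^{\delta-s}\big(\phi_s(x)-v(\phi_s(x))\big)\,ds. \tag{2.2}
$$

*Proof.* The density of $\phi_s^{-1}(Z)$ is $f_s=(f\circ\phi_s)\det D\phi_s$. By Liouville's formula,
$$
\partial_sf_s=\big(\operatorname{div}(fv)\circ\phi_s\big)\det D\phi_s .
$$
A change of variables shows that this function has $L^1$ norm $I(v)$. The total variation distance between $\phi_\delta^{-1}(Z)$ and $Z$ is therefore at most $\delta I(v)/2$. Applying $\phi_\delta$ gives the same bound for $Z$ and $\phi_\delta(Z)$, and we take a maximal coupling. Formula (2.2) follows by differentiating $s\mapsto e^{\delta-s}\phi_s(x)$. ∎

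*Proof of Theorem 2.2.* A linear change of variables reduces the statement to $\Gamma=I$, so that $B$ is the Euclidean unit ball.

**Step 1: the upper bound.** The gauge is a $1$-Lipschitz seminorm. Hence $\xi=\|Z\|_{K+B}-m$ satisfies $\mathbb E\xi^2\le1$, and (2.1) is the triangle inequality. Since $\mathcal S\subset2K$, Chebyshev's inequality gives $\mathfrak R(\mathcal S)\le(2+2\sqrt5)/m\le7/m$. We also have $\mathfrak R(\mathcal S)\le1/2$.

**Step 2: the distance to a dilate of $K$.** Put $M=\max\{m,1\}$ and $D=\operatorname{dist}(Z,2MK)$. With probability at least $1/2$ we have $\|Z\|_{K+B}<2M$, and then $D\le2M$. The Poincaré inequality gives $\operatorname{Var}[D]\le1$. Since the mean and any median differ by at most the standard deviation,
$$
\mathbb ED^2\le(2M+1)^2+1\le10M^2 .
$$
Let $\Pi$ be the Euclidean projection onto $4MK$ and let $r(x)=x-\Pi(x)$. The map $r$ is $1$-Lipschitz. If $Z'$ is an independent copy of $Z$, then $|r(Z+Z')|$ is at most the sum of two copies of $D$. Thus
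$$
\mathbb E|r(Z+Z')|^2\le40M^2. \tag{2.3}
$$

**Step 3: the vector field.** Define $v(x)=\mathbb E\,r(x+Z')$. Since $Z'$ is centred and $K$ is closed and convex,
$$
x-v(x)=\mathbb E\,\Pi(x+Z')\in4MK\qquad\text{for every }x. \tag{2.4}
$$
The Poincaré inequality implies that $Z$ has moments of all orders, and $\nabla V$ grows at most linearly. Placing derivatives on the density in the convolution, we see that $v$ is $C^2$ with polynomially bounded derivatives. These facts also justify the integrations by parts below. The field $v$ is $1$-Lipschitz, and
$$
\nabla v_i(x)=\mathbb E\big[r_i(x+Z')\nabla V(Z')\big].
$$
Integration by parts gives $\mathbb E[\nabla V\nabla V^{\top}]=\mathbb E\nabla^2V\preceq\kappa I$. Applying the Cauchy–Schwarz inequality in each unit direction, we get $|\nabla v_i(x)|^2\le\kappa\,\mathbb E\,r_i(x+Z')^2$. Summing over $i$, and using Jensen's inequality for the second bound, yields
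$$
\|Dv(x)\|_{\rm HS}^2\le\kappa\,\mathbb E|r(x+Z')|^2,\qquad |v(x)|^2\le\mathbb E|r(x+Z')|^2. \tag{2.5}
$$

The adjoint of $\partial_i$ in $L^2(e^{-V})$ is $\partial_i^*=\partial_iV-\partial_i$, and $\partial_j\partial_i^*=\partial_i^*\partial_j+\partial_{ij}V$. This gives the classical identity
$$
\mathbb E\Big(\sum_i\partial_i^*v_i\Big)^2
=\mathbb E\Big[\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle\nabla^2V\,v,v\rangle\Big],
$$
with all functions evaluated at $Z$. Together with (2.3) and (2.5), it implies
$$
I(v)^2\le\mathbb E\|Dv(Z)\|_{\rm HS}^2+\kappa\,\mathbb E|v(Z)|^2\le80\kappa M^2 .
$$

**Step 4: the coupling.** Take $\delta=1/(18\sqrt\kappa M)$. Lemma 2.4 provides a copy $\widetilde Z$ of $Z$ that equals $\phi_\delta(Z)$ with probability at least $3/4$. By (2.2) and (2.4),
$$
W:=e^\delta Z-\phi_\delta(Z)\in4M(e^\delta-1)K\subset K .
$$
The origin lies in the relative interior of the symmetric convex set $\mathcal S-\mathcal S$, so $K\subset\mathcal S-\mathcal S$. Let $Y_0$ be the point of least norm in the nonempty closed convex set $\mathcal S\cap(\mathcal S+W)$, and let $Y_1=Y_0-W$. Lemma 2.3 gives $\mathfrak R(\mathcal S)\ge\delta/2$. ∎

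**Remark 2.5.** To evaluate $m$, one may use the bounds
$$
\frac{\mathbb EN(Z)}{\sup_KN+\sup_BN}\le m\le\min\{\mathbb E\|Z\|_K,\sqrt n\}, \tag{2.6}
$$
valid for every nonzero seminorm $N$. For example, let $Z$ be a $d\times d$ matrix of independent standard normal variables and let $K$ be the nuclear-norm ball of radius $R$. The nuclear norm of $Z$ has mean of order $d^{3/2}$ and is at most $\sqrt d$ on $B$. Hence $\mathfrak R(K)\asymp\min\{1,Rd^{-3/2}+d^{-1}\}$.

## 3. Optimal weights under unknown dependence

The gauge estimator uses the joint law of the noise. We now assume only that the coordinates of $Z$ have a known common law $\Psi$, which may be heavy-tailed.

### 3.1. The reference law and the dependence

Let $\Psi$ have a positive $C^1$ density $f$. Write $\overline\Psi(t)=\mathbb P[|Z_1|>t]$, and let $Q:(0,1]\to[0,\infty)$ be the inverse of $\overline\Psi$. For $\theta\in[0,1]$, set $h(u)=\log^\theta(e/u)$.

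**Condition $(\mathbf T_{\theta,A})$.**

- $u|Q'(u)|\le A\,Q(u)/h(u)$ for $0<u\le3/4$.
- $\mathbb E\big[(Z_1f'(Z_1)/f(Z_1))^2\,\mathbf 1_{\{|Z_1|>Q(u)\}}\big]\le A\,u\,h(u)^2$ for $0<u\le1$.

The standard normal law satisfies this condition with $\theta=1$. Indeed, as $u\to0$, we have $Q(u)^2\sim2\log(1/u)$ and $u|Q'(u)|\sim1/Q(u)$, while the expectation is asymptotic to $uQ(u)^4$.

The condition holds with $\theta=0$ whenever $f(x)\asymp(1+|x|)^{-1-\alpha}$ and $xf'(x)/f(x)$ is bounded. This includes Student laws and non-Gaussian stable laws with jumps of both signs [17].

For an integer $\lambda\ge1$, let $\mathcal P_\lambda$ be the family of laws on $\mathbb R^n$ with all marginals equal to $\Psi$ and such that
$$
\operatorname{Var}[\nu(t)]\le\lambda\,\mathbb E\nu(t)\quad\text{for all }t\ge0,\qquad\text{where }\nu(t)=\#\{i:|Z_i|>t\}. \tag{3.1}
$$
Independent coordinates give $\lambda=1$. The condition of [7, Section 4] bounds the covariance of $\mathbf 1_{\{Z_i\le x\}}$ and $\mathbf 1_{\{Z_j\le x\}}$ by $\rho_{ij}\Psi(x)(1-\Psi(x))$. Treating the two tails separately shows that it implies (3.1) with $\lambda=\lceil2D_n/n\rceil$, where $D_n=\sum_{i,j}\rho_{ij}$.

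### 3.2. The weighted estimator and its optimality

Let $\|\cdot\|$ be a symmetric norm on $\mathbb R^n$, meaning that it is invariant under permutations and sign changes of the coordinates. Let $K$ be its unit ball, and let $\Theta_q$ be the set of vectors with at most $q$ nonzero coordinates. The class $K+\Theta_q$ describes a signal in $K$ together with $q$ gross errors.

Write $x_1^*\ge\dots\ge x_n^*$ for the ordered absolute values of $x$, and put $\psi_j=Q(j/n)$. Assume that $k_0:=\max\{\lambda,2q\}\le n/4$. For integers $k_0\le k\le n/4$, define
$$
\psi^{(k)}=\big(\psi_j\mathbf 1_{\{k\le j\le n/2\}}\big)_{j\le n},\qquad
b_k=\frac1{\|\psi^{(k)}\|},\qquad
s_k=\frac{\sqrt{\lambda/k}+q/k}{h(k/n)} .
$$
By duality and symmetry, there is a nonnegative vector $w$, supported on $\{k\le j\le n/2\}$ and of dual norm at most one, with $\langle w,\psi\rangle=\|\psi^{(k)}\|$. Set
$$
\Sigma_k(X)=\frac{\langle w,X^*\rangle}{\langle w,\psi\rangle}.
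$$
This is the weighted least-squares estimator of [7] for the absolute observations, with proxy $\psi$ and weights $w_j/\psi_j$ on the support of $w$.

**Theorem 3.1.** *Suppose that $\Psi$ satisfies $(\mathbf T_{\theta,A})$ and that $\max\{\lambda,2q\}\le n/4$. For every symmetric norm,*
$$
\mathfrak R(K+\Theta_q,\mathcal P_\lambda)\asymp\min\Big\{1,\ \min_{k_0\le k\le n/4}(s_k+b_k)\Big\},
$$
*with constants depending only on $A$. If $\lambda=1$, the same holds when the noise is known to be i.i.d.*

*Moreover, fix $k_0\le k\le n/4$, $\eta\in(0,1)$ and a noise law in $\mathcal P_\lambda$. With probability at least $1-\eta$,*
$$
|\Sigma_k(y+y'+\sigma Z)-\sigma|\le b_k\|y\|+C_{A,\eta}\,\sigma s_k \tag{3.2}
$$
*simultaneously for all $\sigma>0$, $y\in\mathbb R^n$ and $y'\in\Theta_q$.*

The proof is in Appendix A. Decreasing $k$ brings in larger observations, which the signal finds harder to rescale, but these observations are fewer and fluctuate more. The theorem says that no estimator improves on the best balance between these two effects by more than a constant factor.

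### 3.3. Signals with bounded $\ell^p$ norm

We say that $\Psi$ has *tail index* $\alpha$ if it satisfies $(\mathbf T_{0,A})$ and $Q(u)\asymp u^{-1/\alpha}$ on $(0,1/2]$.

**Corollary 3.2.** *Let $\Psi$ satisfy $(\mathbf T_{\theta,A})$, let $n_\lambda=n/\lambda\ge4$, and let $K=\{y:n^{-1/p}\|y\|_p\le\varepsilon\}$ with $1\le p\le\infty$ and $0<\varepsilon\le1$. In each case below, with constants depending on $\Psi$ and $p$,*
$$
\mathfrak R(K,\mathcal P_\lambda)\asymp n_\lambda^{-1/2}+\varepsilon\,\Lambda(n_\lambda\varepsilon^2).
$$

| Case | Assumption | $\Lambda(T)$ |
|---|---|---|
| (a) | $p<\infty$ and $\Psi$ has a finite $p$-th moment | $1$ |
| (b) | $\Psi$ is standard normal and $p=\infty$ | $\log^{-1/2}(e+T)$ |
| (c) | tail index $\alpha=p$ | $\log^{-1/\alpha}(e+T)$ |
| (d) | tail index $\alpha<p$, with $\gamma=1/\alpha-1/p$ | $(1+T)^{-\gamma/(1+2\gamma)}$ |

*Proof.* Put $u=k/n\in[1/n_\lambda,1/4]$ and $T=n_\lambda\varepsilon^2\le n_\lambda$. Then
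$$
s_k=\frac{\varepsilon}{\sqrt{Tu}\,h(u)}\ge c\,n_\lambda^{-1/2}.
$$
In the four cases, $b_k/\varepsilon$ is of order $1$, $\log^{-1/2}(1/u)$, $\log^{-1/\alpha}(1/u)$ and $u^\gamma$, respectively.

In case (a), or if $T\le16$, the choice $u\asymp1$ is optimal up to constants. Suppose that $T>16$. In case (d), the two terms balance at $u\asymp T^{-1/(1+2\gamma)}$. In cases (b) and (c), the choice $u\asymp T^{-1/2}$ gives the upper bound. For the lower bound in these two cases, $u\ge T^{-2}$ implies $b_k\ge c\varepsilon\Lambda(T)$, while $u<T^{-2}$ implies $s_k\ge c\varepsilon$. ∎

**Remark 3.3.** Case (a) matches the rate $\varepsilon+\sqrt{D_n}/n$ obtained in [7] for the weighted median. In the other cases, the minimax radius tends to zero with $n_\lambda^{-1}$ even for $\varepsilon=1$, where the bounds of [7] do not give consistency.

## 4. Applications to High-Frequency Observations

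We now observe $\mathcal X=\mathcal Y+\sigma\mathcal Z$ on a regular grid in $[0,1]$. The signal $\mathcal Y$ may depend on the whole path of $\mathcal Z$.

### 4.1. A criterion for consistent estimation

Let $D_j=\{k2^{-j}:1\le k\le2^j\}$ and $D=\bigcup_jD_j$. Let $\mathcal Z$ be a centred Gaussian process on $D$ with known, nonsingular finite-dimensional covariances. Denote its Cameron–Martin space by $\mathcal H\subset\mathbb R^D$.

Let $\mathcal K\subset\mathbb R^D$ be nonempty, convex, symmetric about the origin and closed under pointwise convergence. Let $K_j$ be the closure of its set of restrictions to $D_j$.

**Corollary 4.1.** *For observations on $D_j$, the radius $\mathfrak R(K_j)$ tends to zero if and only if*
$$
\mathbb P[\mathcal Z\in\operatorname{span}\mathcal K+\mathcal H]=0 .
$$
*In that case, the gauge estimators converge in probability to $\sigma$ for every signal whose paths lie in $\operatorname{span}\mathcal K+\mathcal H$.*

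*Proof.* The unit ball $\mathcal B$ of $\mathcal H$ is compact for pointwise convergence, and its restriction to $D_j$ is the covariance ellipsoid $B_j$. Let $N_j(z)$ be the gauge of $K_j+B_j$ at $z|_{D_j}$. It is also the gauge of the restriction of $\mathcal K+\mathcal B$, so $N_j$ increases to a limit $N$.

If $N(z)<t$, then $z/t=x_j+g_j$ on $D_j$, with $x_j\in\mathcal K$ and $g_j\in\mathcal B$. Along a subsequence $g_j\to g\in\mathcal B$, and hence $x_j\to z/t-g\in\mathcal K$. Conversely, $N\le t$ on $t(\mathcal K+\mathcal B)$. Thus $\{N<\infty\}=\operatorname{span}\mathcal K+\mathcal H$.

By the Gaussian zero–one law and Fernique's theorem [2], a measurable seminorm that is finite with positive probability is integrable. Therefore $\mathbb EN_j(\mathcal Z)\to\infty$ exactly when $\mathbb P[N(\mathcal Z)<\infty]=0$. Both claims now follow from Theorem 2.2. ∎

### 4.2. Fractional Brownian noise

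For $x\in\mathbb R^n$ and $1\le p<\infty$, define
$$
\|x\|_{(p)}=\max\Big(\sum_{I}\Big|\sum_{k\in I}x_k\Big|^p\Big)^{1/p},
$$
where the maximum is over families of disjoint integer intervals. Its unit ball $K_{n,p}$ is exactly the set of increment vectors, on the grid $\{k/n\}$, of paths with $p$-variation at most one. Indeed, every vector in this ball is realized by a step function. In the rest of this section, $Z_k=\mathcal Z_{k/n}-\mathcal Z_{(k-1)/n}$.

**Corollary 4.2.** *Let $\mathcal Z$ be a fractional Brownian motion with known index $H\in(0,1)$, and let $1\le p<\infty$. As $n\to\infty$,*
$$
\mathfrak R(K_{n,p})\asymp
\begin{cases}
n^{-\min\{1/p-H,\,1/2\}},&Hp<1,\\
(\log\log n)^{-1/2},&Hp=1,\\
1,&Hp>1.
\end{cases}
$$

The iterated logarithm is the one in the exact variation theorems of Taylor [16] and Kawada and Kôno [9]. We prove the discrete estimates that we need.

*Proof.* By Theorem 2.2, it suffices to estimate $m$.

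**Step 1: upper bounds on $m$.** Let $\omega_{j,i}$ be $2^{jH}$ times the oscillation of $\mathcal Z$ on $[i2^{-j},(i+2)2^{-j}]$. These variables have a common law, and Fernique's theorem gives $\mathbb E[\omega_{j,i}^p\mathbf 1_{\{\omega_{j,i}>t\}}]\le Ce^{-ct^2}$.

Consider non-overlapping time intervals $I$ with endpoints on the grid. Assign $I$ to $(j,i)$ if its length $|I|$ belongs to $(2^{-j-1},2^{-j}]$ and its left endpoint belongs to $[i2^{-j},(i+1)2^{-j})$. At most two intervals are assigned to each pair. For $t\ge0$, the sum of the $p$-th powers of the absolute increments is therefore at most
$$
t^p\sum_I(2|I|)^{Hp}+2\sum_{0\le j\le\log_2n}2^{-jHp}\sum_{i<2^j}\omega_{j,i}^p\mathbf 1_{\{\omega_{j,i}>t\}} .
$$
Taking $t=0$ bounds $\mathbb E\|Z\|_{(p)}^p$ by $Cn^{1-Hp}$ if $Hp<1$, and by $C$ if $Hp>1$. If $Hp=1$, we get the bound $2t^p+Ce^{-ct^2}\log n$, and we take $t=C\sqrt{\log\log n}$. Together with (2.6), this gives the required upper bounds on $m$ and settles the case $Hp>1$.

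**Step 2: the lower bound on $m$ for $Hp<1$.** Take $N(x)=\sum_{k<n}|x_{k+1}-x_k|$. Then $\mathbb EN(Z)\asymp n^{1-H}$, and $N\le2n^{1-1/p}$ on $K_{n,p}$.

The stationary sequence $n^H(Z_{k+1}-Z_k)$ has covariance $O(\ell^{2H-4})$ at lag $\ell$. This is summable, so its covariance matrix has bounded operator norm. Hence $N\le Cn^{1/2-H}$ on $B$, and (2.6) gives $m\ge c\min\{n^{1/p-H},\sqrt n\}$.

**Step 3: the lower bound on $m$ for $Hp=1$.** For an integer interval $I$, write $|I|=\#I/n$. Every $x\in B$ satisfies $|\sum_{k\in I}x_k|\le|I|^H$. Thus $B\subset K_{n,p}$ and $m\ge\frac12\mathbb E\|Z\|_{(p)}$.

Let $2^J\le n<2^{J+1}$. For each dyadic block $I\subset\{1,\dots,2^J\}$, the variable $\xi_I=|I|^{-H}\sum_{k\in I}Z_k$ is standard normal. The covariance formula of fractional Brownian motion gives
$$
0\le\mathbb E[\xi_I\xi_{I'}]\le2\big(|I|/|I'|\big)^{\min\{H,1-H\}}\qquad\text{for }I\subset I'.
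$$
Each index $k\le2^J$ therefore belongs to at least $cJ$ blocks whose variables have pairwise correlations at most $1/2$. By Slepian's comparison with equicorrelated variables, for large $n$ one of them exceeds $t=c\sqrt{\log J}$ with probability at least $1/2$.

The maximal dyadic blocks with $\xi_I>t$ are disjoint, and their total length $L\le1$ satisfies $\mathbb EL\ge1/4$. Since $Hp=1$, we have $\|Z\|_{(p)}\ge tL^{1/p}\ge tL$. Hence $m\ge t/8\ge c\sqrt{\log\log n}$. ∎

**Remark 4.3.** For Brownian motion and $p=2$, the exact asymptotic is $\mathfrak R(K_{n,2})\sim1/a_n$, where $a_n=\sqrt{2\log\log n}$. This follows from the theorem of Lewko and Lewko [10], which gives $\|Z\|_{(2)}/a_n\to1$ in probability.

For the lower bound, fix $\eta\in(0,1)$ and let $r=(1-\eta)/a_n$. Apply Lemma 2.3 with $\widetilde Z=Z$, $e^\delta=1+2r$ and $Y_0=-Y_1=rZ\mathbf 1_{\{r\|Z\|_{(2)}\le1\}}$.

For the upper bound, split the indices into $M$ consecutive blocks of nearly equal size, and let $N(x)^2$ be the sum of $\|\cdot\|_{(2)}^2$ over the blocks. Then $N\le\|\cdot\|_{(2)}$ and $N(x)\le\sqrt{\lceil n/M\rceil}\,|x|$, so $\operatorname{Var}[N(Z)]\le2/M$ for $n\ge M$. Applying [10] on each block gives $\liminf\mathbb EN(Z)/a_n\ge1$. With probability at least $4/5$, the estimator $N(X)/\mathbb EN(Z)$ has error at most $(1+2\sqrt{10/M})/\mathbb EN(Z)$. Let $n\to\infty$ and then $M\to\infty$.

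### 4.3. Stable Lévy noise

**Corollary 4.4.** *Let $\mathcal Z$ be a strictly $\alpha$-stable Lévy process of known law, with $1\le\alpha<2$ and jumps of both signs. For $1\le p<\infty$, as $n\to\infty$,*
$$
\mathfrak R(K_{n,p})\asymp
\begin{cases}
n^{1/\alpha-1/p},&p<\alpha,\\
(\log n)^{-1/\alpha},&p=\alpha,\\
1,&p>\alpha.
\end{cases}
$$

*Proof.* The set $K_{n,p}$ is contained in the unit ball of $\ell^p$. For $p\le\alpha$, multiply the increments by $n^{1/\alpha}$ and apply Corollary 3.2(a) or (c), with $\lambda=1$ and $\varepsilon=n^{1/\alpha-1/p}\ge n^{-1/2}$. This proves the upper bounds.

For the lower bounds, we use Lemma 2.3 with $\widetilde Z=Z$. It suffices to show that $\|Z\|_{(p)}^p\le C\beta_n$ with probability at least $1/2$, where $\beta_n$ equals $n^{1-p/\alpha}$, $\log n$ or $1$ in the three cases. Since $\|\cdot\|_{(p)}$ decreases with $p$, we may assume $p<2$.

We have $\mathbb P[|Z_1|>t]\le C/(nt^\alpha)$. Choose $T$, independent of $n$, so that the truncated vector $Z'=(Z_k\mathbf 1_{\{|Z_k|\le T\}})_k$ equals $Z$ with probability at least $3/4$. The tail bound gives $n\mathbb E|Z_1'|^p\le C\beta_n$. We also have $\|\mathbb EZ'\|_{(p)}=n|\mathbb EZ_1'|\le C$. For $\alpha>1$ this follows from $\mathbb EZ_1=0$ and the tail bound. For $\alpha=1$, the variable $nZ_1$ has a fixed shifted Cauchy law, whose truncated means are bounded.

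The inequality of Pisier and Xu [14] states that $\mathbb E\|d\|_{(p)}^p\le C_p\sum_k\mathbb E|d_k|^p$ for martingale differences $(d_k)$ and $1\le p<2$. Applied to $Z'-\mathbb EZ'$, it yields $\mathbb E\|Z'\|_{(p)}^p\le C\beta_n$. Markov's inequality completes the proof. ∎

**Remark 4.5.** The signal assumption of [7] involves only uniform partitions. For $Hp<1$, our upper bounds use only the $\ell^p$ norm of the signal increments, so both assumptions give the same minimax rate. The same is true for stable noise at $p=\alpha$. For fractional Brownian noise at $Hp=1$, the $\ell^p$ constraint alone gives $m\le\mathbb E\|Z\|_p\le C$, and uniformly consistent estimation is impossible.

## 5. Conclusion

Under $(\mathbf G_\kappa)$, the difficulty of estimating the scale against a noise-dependent signal in a convex class is determined by the single number $\mathbb E\|Z\|_{K+B}$. For symmetric norms and regular marginals, weighted order statistics are optimal over the whole dependence class (3.1).

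In particular, the rate $n^{-\min\{1/p-H,1/2\}}$ of [7] cannot be improved uniformly over signals for the processes of Section 4. The rate experiments in [7] use signals independent of the noise, to which our lower bounds do not apply. We have not treated non-convex classes other than $K+\Theta_q$, nor general convex classes under unknown dependence.

## Appendix A. Proof of Theorem 3.1

Constants depend only on $A$ unless indicated otherwise. We first record three elementary bounds. Since $h\ge1$, condition $(\mathbf T_{\theta,A})$ gives
$$
Q(u/t)\le t^AQ(u)\qquad\text{for }u\le3/4,\ t\ge1. \tag{A.1}
$$
Since $h(k/n)/h(j/n)\le1+\log(j/k)\le2\sqrt{j/k}$, the formula defining $s_j$ satisfies
$$
s_j\le2s_k\qquad\text{for }k\le j\le n. \tag{A.2}
$$
Finally, if $u\le1/2$, $u'\le1$ and $L=|\log(u'/u)|\le M$, then
$$
|Q(u')/Q(u)-1|\le C_M\,L/h(u). \tag{A.3}
$$
For $u'\le3/4$, this follows by integrating the bound on $Q'/Q$, since $h\ge h(u)/(1+M)$ between $u$ and $u'$. For $u'>3/4$, the left side is at most $1$, while $L\ge\log(3/2)$ and $h(u)\le M+2$.

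### The upper bound

**Step 1: removing the signal.** Write $X'=y+\sigma Z$ and $X=X'+y'$. These vectors differ in at most $q$ coordinates, so
$$
(X')^*_{j+q}\le X_j^*\le(X')^*_{j-q}\qquad\text{for }k\le j\le n/2 .
$$
Mirsky's inequality [13] states that $\|x^*-z^*\|\le\|x-z\|$ for every symmetric norm. Hence $\|(X')^*-\sigma Z^*\|\le\|y\|$. Shifting $w$ by $\pm q$ does not change its dual norm. With the probability weights $\pi_j=w_j\psi_j/\langle w,\psi\rangle$, we obtain
$$
|\Sigma_k(X)-\sigma|\le b_k\|y\|+\sigma\sum_{\pm}\sum_{k\le j\le n/2}\pi_j\Big|\frac{Z^*_{j\pm q}}{\psi_j}-1\Big|. \tag{A.4}
$$

**Step 2: the ordered noise.** Set $L_i=|\log(n\overline\Psi(Z_i^*)/i)|$ and let $x>0$. If $n\overline\Psi(Z_i^*)<ie^{-x}$, the count $\nu(t)$ with mean $ie^{-x}$ is at least $i$. If $n\overline\Psi(Z_i^*)>ie^x$, the count with mean $ie^x$ is less than $i$. By (3.1) and Chebyshev's inequality,
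$$
\mathbb P[L_i>x]\le\frac{\lambda}{2i\sinh^2(x/2)}\le\frac{2\lambda}{ix^2}.
$$
In particular, $\mathbb EL_i\le3\sqrt{\lambda/i}$.

Let $\mathcal E$ be the event that $L_i\le M$ at all indices $i=2^r(k-q)\le n$, $r\ge0$. Since $k-q\ge\lambda/2$, we have $\mathbb P[\mathcal E^c]\le2/\sinh^2(M/2)$. Choose $M$ so that this is at most $\eta/2$. On $\mathcal E$, monotonicity and the bound $\overline\Psi\le1$ give $L_i\le M+1$ for all $k-q\le i\le n$.

We have $|\log((j\pm q)/j)|\le2q/j\le1$ for $j\ge k$. By (A.3), on $\mathcal E$,
$$
\Big|\frac{Z^*_{j\pm q}}{\psi_j}-1\Big|\le C_\eta\frac{L_{j\pm q}+2q/j}{h(j/n)}\qquad\text{for }k\le j\le n/2 .
$$
By (A.2), the right side has expectation at most $C_\eta s_k$. Markov's inequality applied to (A.4) proves (3.2). Taking $\eta=1/5$ gives the upper bound on $\mathfrak R$.

### The lower bound

Write $\mathfrak R=\mathfrak R(K+\Theta_q,\mathcal P_\lambda)$. We use two laws in $\mathcal P_\lambda$. One is i.i.d. noise. The other is the *block noise* $Z_i=\xi_{\lceil i/\lambda\rceil}$, where $\xi_1,\dots,\xi_d$ are i.i.d. with law $\Psi$ and $d=\lceil n/\lambda\rceil\le2n/\lambda$. The two coincide when $\lambda=1$. Below, absolute values and minima of vectors are taken coordinatewise.

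**Step 1: the truncated noise.** For every law in $\mathcal P_\lambda$ and every $k_0\le k\le n/4$, we claim that
$$
\mathbb P\big[\,\||Z|\wedge\psi_k\|\le C/b_k\,\big]\ge7/8. \tag{A.5}
$$
By (3.1), $\mathbb P[\nu(\psi_j)\ge5j]\le\lambda/(16j)$. The sum of these bounds over $j=2^rk\le n$ is at most $1/8$. Outside the corresponding events,
$$
Z_i^*\wedge\psi_k\le\psi_{\lceil i/10\rceil}\wedge\psi_k\qquad\text{for all }i.
$$
For $i<5k$ this is immediate. For $i\ge5k$, use the index $j=2^rk$ with $5j\le i<10j$. It follows that $\||Z|\wedge\psi_k\|\le10\|\psi\wedge\psi_k\|$.

By (A.1), $\psi_k\le2^A\psi_j$ for $k\le j\le2k$. The first $k-1$ coordinates of $\psi\wedge\psi_k$ therefore contribute at most $2^A\|\psi^{(k)}\|$ to its norm. The coordinates beyond $n/2$ are smaller than every nonzero entry of $\psi^{(k)}$ and at most twice as numerous, so they contribute at most $2\|\psi^{(k)}\|$. This proves (A.5).

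**Step 2: dilating the tails.** Fix $k_0\le k\le n/4$, and put $a=\psi_k$ and $h_k=h(k/n)$. Choose a smooth even function $g:\mathbb R\to[0,1]$ that vanishes on $[-a,a]$, equals one for $|x|\ge a(1+1/h_k)$, and satisfies $|g'|\le2h_k/a$. Let
$$
v(x)=xg(x),\qquad\zeta=v'+vf'/f .
$$
Then $|v'|\le5h_k$, and $\zeta$ vanishes on $[-a,a]$. Condition $(\mathbf T_{\theta,A})$ and the Cauchy–Schwarz inequality give
$$
\mathbb E\zeta(Z_1)^2\le Ch_k^2\,k/n,\qquad\mathbb E|\zeta(Z_1)|\le Ch_k\,k/n. \tag{A.6}
$$
Moreover, $\mathbb E\zeta(Z_1)=\int(vf)'=0$. Indeed, $(vf)'$ is integrable, so $xf(x)$ has limits at $\pm\infty$, and these vanish because $f$ is integrable.

Let $\phi_s$ be the flow of $v$, applied to each coordinate, and let $\delta\le1/2$. For $s\le\delta$ we have $|\phi_s(x)|\le2|x|$. Also $|x-v(x)|\le|x|\wedge2a$. By (2.2),
$$
|e^\delta x-\phi_\delta(x)|\le4\delta(|x|\wedge a).
$$
If $\delta\le cb_k$, then (A.5) shows that $e^\delta Z-\phi_\delta(Z)\in K$ with probability at least $7/8$. We now compare $\phi_\delta(Z)$ with a copy of the noise in two ways.

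For block noise, apply Lemma 2.4 in $\mathbb R^d$ to the field $(v(x_1),\dots,v(x_d))$. By (A.6),
$$
\mathbb E\Big|\sum_{i\le d}\zeta(\xi_i)\Big|\le Ch_k\sqrt{k/\lambda}.
$$
If $\delta\le c\sqrt{\lambda/k}/h_k$, there is therefore a copy $\widetilde Z$ of the block noise that equals $\phi_\delta(Z)$ with probability at least $3/4$.

For i.i.d. noise and $q\ge1$, apply Lemma 2.4 independently in each coordinate. This gives an i.i.d. copy $\widetilde Z$ that differs from $\phi_\delta(Z)$ in at most $C\delta h_kk$ coordinates on average. If $\delta\le cq/(kh_k)$, then $\phi_\delta(Z)-\widetilde Z\in\Theta_q$ with probability at least $3/4$.

In either case, $e^\delta Z-\widetilde Z\in K+\Theta_q$ with probability greater than $1/2$. Using the better of the two constructions in Lemma 2.3, we obtain
$$
\mathfrak R\ge c\min\{s_k,b_k\}\qquad\text{for }k_0\le k\le n/4. \tag{A.7}
$$

**Step 3: the two endpoints.** Repeat Step 2 with $g\equiv1$. Now $\phi_\delta(x)=e^\delta x$, so no signal in $K$ is needed, and $\mathbb E\zeta(Z_1)^2\le C$. With $k_1=\lfloor n/4\rfloor$, this gives
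$$
\mathfrak R\ge c\big(\sqrt{\lambda/n}+q/n\big)\ge c\,s_{k_1}. \tag{A.8}
$$

Next take block noise and $\widetilde Z=Z$. Put $a'=Q(k_0/(16n))$, which is at most $16^A\psi_{k_0}$ by (A.1). If $k_0=\lambda$, then $\mathbb P[\nu(a')>0]\le d\lambda/(16n)\le1/8$. If $k_0=2q$, Markov's inequality gives $\mathbb P[\nu(a')>q]\le1/8$. Coordinates with $|Z_i|\le a'$ satisfy $|Z_i|\le16^A(|Z_i|\wedge\psi_{k_0})$. By (A.5), we have $Z\in(C/b_{k_0})K+\Theta_q$ with probability at least $3/4$. Lemma 2.3 gives
$$
\mathfrak R\ge c\min\{1,b_{k_0}\}. \tag{A.9}
$$

**Step 4: conclusion.** Let $\rho=\min_{k_0\le k\le k_1}(s_k+b_k)$. If $b_{k_0}\ge s_{k_0}$, then $\rho\le2b_{k_0}$ and we use (A.9). If $b_{k_1}<s_{k_1}$, then $\rho\le2s_{k_1}$ and we use (A.8). Otherwise, some $k_0<k\le k_1$ satisfies $b_{k-1}<s_{k-1}$ and $b_k\ge s_k$. Then $\rho\le2s_{k-1}\le4s_k$, and we use (A.7). In every case $\mathfrak R\ge c\min\{1,\rho\}$. ∎
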